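# The Dimension Strikes Only at the Kinks: Consistency of Gradient Methods in Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether gradient descent (GD) eventually learns a *fixed* convex Lipschitz problem as the training set grows. Existing overfitting constructions leave this open, because they build a new finite-dimensional problem for each sample size. In Hilbert space, the answer depends on the meaning of "differentiable." We construct one problem with Gâteaux differentiable losses and a smooth, strongly convex population risk, on which standard GD has constant excess risk at every large sample size. In fact, every sequence between $1/n$ and $1$ is a learning curve of GD, up to constants. In contrast, GD is consistent whenever the losses are Fréchet differentiable at a single population minimizer, even if only along subspaces of finite expected codimension. We also give tight rates in terms of regularity at that point, and show that the same Gâteaux–Fréchet dichotomy governs the underfitting of one-pass SGD.

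## 1 Introduction

In stochastic convex optimization (SCO), generalization depends on the algorithm. Shalev-Shwartz et al. (2010) and Feldman (2016) showed that empirical risk minimizers can overfit on problems that stochastic gradient descent (SGD) learns. Amir et al. (2021) showed that full-batch GD can overfit too, and Koren et al. (2022) showed that SGD can have large training error.

Schliserman, Sherman and Koren (2024) obtained both phenomena in polynomial dimension and with *differentiable* losses. The dimension was then reduced to linear for GD by Livni (2024), and to nearly linear for SGD by Vansover-Hager et al. (2025).

These lower bounds for gradient methods choose the problem after the sample size $n$. Each problem is finite-dimensional, so GD learns it once $n$ is large enough. We reverse the quantifiers:

> *On a fixed differentiable problem, possibly infinite-dimensional, does more data always cure the overfitting of GD?*

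In the construction of Schliserman et al., differentiability comes from a final smoothing step that leaves the trajectory unchanged. On a fixed problem it decides the answer. Its two standard notions agree for convex functions in finite dimension, but in Hilbert space they lead to opposite conclusions.

### 1.1 Our contributions

Call $T=n$ steps of size $\eta=1/\sqrt n$ the *standard tuning*.

1. We construct a fixed Gâteaux differentiable problem on which standard GD overfits at every large sample size. More generally, we can prescribe its learning curve (Theorem 1).

2. We prove that standard GD is consistent if the losses are Fréchet differentiable at a population minimizer. Each loss may even have a kink there, provided the expected dimension of the kink is finite (Theorem 2). The ambient dimension plays no role.

3. We determine the excess risk of GD in terms of regularity at that one point (Theorem 3). A one-point version of smoothness gives the tight rate $n^{-1/4}$, between the constant error of the nonsmooth case and the $n^{-1/2}$ of the globally smooth case.

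4. We show that SGD can underfit forever on a Gâteaux differentiable problem, and never on a Fréchet differentiable one (Theorem 4).

### 1.2 Main ideas and techniques

The lower bounds borrow from Schliserman et al. the idea of storing the sample in the iterate and decoding it with a maximum of affine functions. For SGD we also use a tree version of their round-robin term. The new task is to fit all sample sizes into one convex function, while keeping each loss differentiable and, for GD, their expectation smooth. We use the dual smoothing of Nesterov (2005), weighting each coordinate by the probability that the smoothed term depends on it.

The upper bounds start from Šmulian's characterization of Fréchet differentiability (see Borwein and Vanderwerff, 2010). It forces the gradients along the trajectory to concentrate, which removes the $\eta\sqrt T$ barrier in the stability analysis of Bassily et al. (2020). With kinks, the gradients need not concentrate. We then use a compression argument that subsamples time, in the spirit of Maurey's method (Pisier, 1981).

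### 1.3 Additional related work

**Upper bounds for GD.** Dimension-free guarantees for standard GD are known for globally smooth losses (Hardt et al., 2016) and generalized linear losses (Amir et al., 2022). Lei and Ying (2020) treat globally Hölder gradients. Like Amir et al. (2022), we compare trajectories driven by different averages of the losses. Our use of subgradients at the population minimizer follows Carmon et al. (2023). Separating smooth from kinked directions is familiar from optimization (Lemaréchal et al., 2000).

**Fixed distributions.** Shalev-Shwartz et al. (2010) give a fixed Hilbert-space problem on which empirical risk minimization is inconsistent. The recent lower bounds of Burla and Livni (2026), for all empirical minimizers and for long runs of GD, use problems that depend on $n$. Fixed-distribution learning curves in classification are studied by Devroye (1982) and Bousquet et al. (2021).

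## 2 Problem setup and main results

Let $W$ be the closed unit ball of a separable real Hilbert space $H$. A *problem* is a distribution $\mathcal D$ on $Z$ together with a loss $f:H\times Z\to\mathbb R$ that is convex and $1$-Lipschitz in its first argument. We assume that $f(0,z)$ is integrable and that all functions of $z$ below are measurable. For an i.i.d. sample $S=(z_1,\dots,z_n)$, put
$$F(w)=\mathbb E f(w,z),\qquad \widehat F(w)=\frac1n\sum_{i=1}^n f(w,z_i),\qquad w_*\in\arg\min_W F .$$
The letters $c,C$ denote positive absolute constants.

Gâteaux differentiability of a loss means that its subgradient is unique. Fréchet differentiability requires in addition that the first-order error be $o(\|v\|)$ uniformly over directions $v$. We call a problem *Gâteaux*, or *Fréchet*, if all its losses have that property everywhere.

**Optimization algorithms.** Fix any subgradient oracle $g(w,z)\in\partial f(w,z)$. Both algorithms start at $w_1=0$ and update
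$$w_{t+1}=\Pi_W[w_t-\eta g_t].$$
GD uses $g_t=\frac1n\sum_i g(w_t,z_i)$. One-pass SGD uses $g_t=g(w_t,z_t)$ and $T=n$. Write $w_{T,m}$ for the average of the last $m$ of $w_1,\dots,w_T$, and $\bar w=w_{T,T}$. GD with tuning $(\eta_n,T_n)$ is *consistent* on a problem if $\mathbb EF(\bar w)\to F(w_*)$.

**Main results.** Our first theorem gives one problem for all sample sizes.

**Theorem 1.** *For $n\ge8$, let $0<\eta_n\le1$, $T_n\ge8$ and $0<r_n\le\min\{1,\eta_n^2T_n\}$. There is a Gâteaux problem, with $F$ being $\frac54$-smooth and $\frac18$-strongly convex on $W$, on which GD with this tuning satisfies the following for every $n\ge8$.*

*(i) With probability at least $1-2^{-n}$, no projection occurs and $F(w_{T,m})-F(w_*)\ge c\,r_n$ for all $m$.*

*(ii) For all $m$, $\ \mathbb EF(w_{T,m})-F(w_*)\le C\big(r_n+1/n+(\eta_nT_n)^{-2}\big)$.*

*If $r_n/(\eta_n^2T_n)\to0$, the problem is Fréchet.*

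The second theorem shows that persistent overfitting requires kinks of infinite expected dimension at every population minimizer.

**Theorem 2.** *Suppose there are subspaces $V_z\subseteq H$ with $d_*:=\mathbb E\dim V_z<\infty$ such that, almost surely, the restriction of $f(\cdot,z)$ to $w_*+V_z^\perp$ is Fréchet differentiable at $w_*$. Then GD with the standard tuning is consistent.*

To state rates, recall that every subgradient of $F$ is the expectation of a measurable selection of subgradients of the losses (Clarke, 1983, Theorem 2.7.2). Hence there are $g_z\in\partial f(w_*,z)$ whose mean $\bar g$ satisfies
$$\langle\bar g,w-w_*\rangle\ge0\qquad\text{for all }w\in W.\tag{1}$$
In particular, $\bar g\in\operatorname{span}(w_*)$. Let $P_z$ be the orthogonal projection onto $V_z$. For $\beta\ge0$, define
$$\sigma_z(\beta)^2=\sup_{w\in W,\ g\in\partial f(w,z)}\Big\{\|(I-P_z)(g-g_z)\|^2-\beta\langle g-g_z,w-w_*\rangle\Big\},\qquad \sigma(\beta)^2=\mathbb E\,\sigma_z(\beta)^2 .$$
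Always $0\le\sigma_z(\beta)^2\le4$, and $\sigma(\beta)=0$ for $\beta$-smooth losses. Lemma 9 shows that the hypothesis of Theorem 2 gives $\sigma(\beta)\to0$ as $\beta\to\infty$.

The next two theorems take $V_z=\{0\}$. Throughout,
$$\varepsilon=\frac1{2\eta T}+\frac\eta2+\frac2{\sqrt n}.$$

**Theorem 3.** *For every problem and every $\beta\ge0$, GD satisfies*
$$\mathbb EF(\bar w)-F(w_*)\le\varepsilon+\frac{6\eta T}n+2\eta\sqrt{T\big(\sigma(\beta)^2+\beta\varepsilon\big)}.\tag{2}$$
*If $n,T\ge8$, $\eta\le1/\sqrt T$, $1\le\eta T\le\sqrt n$, $\beta\ge3$ and $s\ge0$, then the worst expected excess risk over problems with $\sigma(\beta)\le s$ at some minimizer is*
$$\Theta\Big(\min\big\{\eta\sqrt T,\ s\eta\sqrt T+\sqrt{\beta\eta}\big\}+\frac1{\eta T}\Big).$$

**Theorem 4.** *For one-pass SGD, $\mathbb E[\widehat F(\bar w)-\min_W\widehat F]$ is at most the right-hand side of (2). With the standard tuning it therefore tends to zero on every Fréchet problem. However, there is a Gâteaux problem on which, with this tuning and for all large $n$, with probability $1-O(n^{-2})$,*
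$$\widehat F(w_{T,m})-\min_W\widehat F\ge c\qquad\text{for all }m.$$

**Discussion.** The theorems give two exact characterizations.

**Corollary 5.** *(i) Every sequence $r_n\in[1/n,1]$, $n\ge8$, is up to absolute constants the expected excess risk of standard GD on some Gâteaux problem. The problem can be taken Fréchet if and only if $r_n\to0$.*

*(ii) Suppose $\eta_n\le1$, $\eta_nT_n\to\infty$ and $\eta_nT_n=o(n)$. GD is consistent on all Gâteaux problems if and only if $\eta_n\sqrt{T_n}=o(1)$. It is consistent on all Fréchet problems if and only if $\eta_n\sqrt{T_n}=O(1)$.*

*Proof.* Part (i) follows from Theorems 1 and 2. For sufficiency in (ii), note that $\varepsilon\to0$, and apply (2) with $\beta=0$ and $\beta=\varepsilon^{-1/2}$ respectively.

For necessity, apply Theorem 1, changing finitely many $T_n$ if needed. In the Gâteaux case take $r_n=\min\{1,\eta_n^2T_n\}$. In the Fréchet case take this value along a subsequence on which $\eta_n^2T_n\to\infty$, and $1/n$ times this value elsewhere. ∎

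Theorem 2 does not follow from uniform convergence. In the Fréchet instances of Section 4, with high probability, the point $w_*+x_{A_*}/2$ has the same empirical risk as $w_*$ and constant excess risk.

The sample size in Theorem 2 depends only on the accuracy, $d_*$ and the function $\sigma$. For example, suppose each loss is a maximum of $k+1$ convex $b$-smooth functions. Let $V_z$ be spanned by the differences of their gradients at $w_*$. Then $d_*\le k$, and Lemma 9 gives $\sigma(\beta)^2\le2b/\beta$. So standard GD learns this nonsmooth class with a dimension-free sample size.

That sample size is doubly exponential in our proof. We do not know the optimal dependence, or whether almost sure finiteness of $\dim V_z$ suffices.

## 3 Overview of constructions and proof ideas

**An oscillation that carries a drift.** Consider $\max_A\{|y_A|-\frac\eta4x_A\}$, with two coordinates for each possible training set $A$. Once $|y_A|=\eta/2$, every gradient step flips the sign of $y_A$ and adds $\eta^2/4$ to $x_A$. The oscillation keeps $A$ the maximizer, and after $1/\eta^2$ steps $x_A$ is of constant size. A penalty on $x_A$ that only examples outside $A$ impose then produces overfitting.

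**One problem for all sample sizes.** We use one level of such coordinates for each $n$. The first step records the sample, and the second starts one oscillation. Levels below $n$ stay inactive because their sets are too small to contain the sample. Levels above $n$ have lower priority.

**Why Fréchet differentiability prevents this.** The regret bound of GD makes its gradients, on average, approximate subgradients at $w_*$. Gâteaux differentiability forces these to converge only weakly, so each level can oscillate in a new direction. Fréchet differentiability forces convergence in norm.

**Kinks.** With finite-dimensional kinks, the gradients are small outside a fixed subspace $V$. We record the $V$-component of the trajectory at a sparse random set of times. This record, together with most of the sample, approximately determines the output. The remaining examples then serve as a validation set.

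## 4 Overfitting on a fixed problem: Proof of Theorem 1

We use the following smoothed maximum. Let $\ell_j(w)=\langle a_j,w\rangle-b_j$ be countably many affine *pieces*, where the $b_j\ge0$ are bounded and $a_j\to0$ weakly. Let $B$ be diagonal in an orthonormal basis, with entries in $(0,1]$. Write $a(p)=\sum_jp_ja_j$ and
$$h(w)=\max_{p\ge0,\ \sum_jp_j\le1}\Big\{\sum_jp_j\ell_j(w)-\tfrac12\langle a(p),Ba(p)\rangle\Big\}.\tag{3}$$

**Lemma 6.** *The function $h$ is nonnegative, convex and $\sup_j\|a_j\|$-Lipschitz. Moreover:*

*(i) It is Gâteaux differentiable, and Fréchet differentiable if $\|a_j\|\to0$.*

*(ii) If all pieces are nonpositive at $w$, then $h(w)=0$ and $\nabla h(w)=0$. If $\ell_j$ is nonnegative and largest among the pieces at $w-Ba_j$, then $\nabla h(w)=a_j$.*

*(iii) If all $a_j$ are supported on a set $\mathcal I$ of coordinates, then*
$$h(w+v)\le h(w)+\langle\nabla h(w),v\rangle+\tfrac12\sum_{i\in \mathcal I}v_i^2/B_{ii}.$$

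The proof is in Appendix A.

**Full construction.** For each level $k\ge8$, put
$$L_k=\frac{\sqrt{r_k}}{4\eta_k\sqrt{T_k}}\le\frac14,\qquad\theta_k=\frac{\eta_k2^{-k}}{16k}.$$
Inductively choose $\gamma_k>0$ small and then an integer $M_k$ large so that, with $\pi_k=k/M_k$,
$$\gamma_k\sqrt{k+1}\le\min\Big\{\frac{\eta_kL_k^2}{16},\ \min_{j<k}\frac{\gamma_j\theta_j}2\Big\},\qquad\gamma_k^2(k+1)+\pi_k\le\frac{\gamma_k\theta_k}4,\qquad\pi_k\le32^{-4k}.\tag{4}$$

An example is a sequence $z=(z^k)_{k\ge8}$ of independent symbols, with $z^k$ uniform on $[M_k]$. A *level-$k$ set* is a $k$-element subset $A\subseteq[M_k]$. We say that $z$ *hits* $A$ if $z^k\in A$, an event of probability $\pi_k$.

The orthonormal basis of $H$ consists of *memory vectors* $e_{k,a}$ for $0\le a\le M_k$, and two vectors $x_A,y_A$ for each set of each level. Let $Q_z$ be the projection that deletes $x_A$ and $y_A$ for every $A$ hit by $z$. Put
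$$\phi(z)=\sum_k2^{-k}(e_{k,0}+e_{k,z^k}),\qquad\text{so that }\|\phi(z)\|\le2^{-7}.$$

For a level-$k$ set $A$, let $c_A=\sum_{a\in A}e_{k,a}-(1-\frac1{2k})e_{k,0}$, so $\|c_A\|\le\sqrt{k+1}$. Define one *trigger* and two *oscillating pieces*:
$$\tau_A(w)=\gamma_k\big(\langle c_A,w\rangle-\theta_k\big)+\frac{L_k}2\langle y_A,w\rangle,\qquad
o_A^\pm(w)=L_k\Big\langle\pm y_A-\frac{x_A}{4\sqrt{T_k}},w\Big\rangle-\frac{\eta_kL_k^2}{16}.$$
Their gradients have norm at most $2L_k\le\frac12$. They tend weakly to zero, since levels are finite and mutually orthogonal.

Let $B$ equal $1$ on memory vectors and $\pi_k$ on the other vectors of level $k$. Let $h(\cdot,z)$ be (3) for the pieces of all sets hit by $z$. Finally, let $\psi(w)$ equal $\frac12\|w\|^2$ on $W$ and $\|w\|-\frac12$ outside. The loss is
$$f(w,z)=f_1(w,z)+h(w,z),\qquad f_1(w,z)=\tfrac14\psi(Q_zw)-\tfrac14\langle\phi(z),w\rangle.$$
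It is convex and $1$-Lipschitz. By Lemma 6 the problem is Gâteaux, and it is Fréchet if $L_k\to0$, that is, if $r_k/(\eta_k^2T_k)\to0$.

**The population risk.** In Lemma 6(iii), let $\mathcal I$ consist of the memory coordinates and those of the sets hit by $z$. Then $\Pr(i\in\mathcal I)=B_{ii}$, so the remainder has expectation $\frac12\|v\|^2$. Hence $\mathbb Eh$ is $1$-smooth and $F$ is $\frac54$-smooth.

With $\bar\phi=\mathbb E\phi(z)$, on $W$ we have
$$\mathbb Ef_1(w,z)=\tfrac18\langle w,(\mathbb EQ_z)w\rangle-\tfrac14\langle\bar\phi,w\rangle .$$
The operator $\mathbb EQ_z$ is diagonal, is at least $\frac12I$, and equals $1$ on memory vectors. So this function is $\frac18$-strongly convex and minimized at $\bar\phi$. All pieces are negative at $\bar\phi$, because $\langle c_A,\bar\phi\rangle=2^{-k}(\pi_k-1+\frac1{2k})<0$. Therefore $w_*=\bar\phi$, and on $W$,
$$\tfrac1{16}\|w-w_*\|^2\le F(w)-F(w_*)\le\tfrac58\|w-w_*\|^2.\tag{5}$$

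**Algorithm's dynamics.** Fix $n$ and drop the subscript from $\eta_n,T_n,L_n,r_n$. Let $\hat p(A)$ be the fraction of training examples that hit $A$. Let $\mathcal E$ be the event that

- the symbols $z_1^n,\dots,z_n^n$ are distinct, and so form a level-$n$ set $A_*$;
- $\hat p(A)\le1-\frac1{2k}$ for every set $A$ of every level $k<n$.

**Lemma 7.** $\Pr(\mathcal E)\ge1-2^{-n}$.

*Proof.* The first condition fails with probability at most $n\pi_n$.

Suppose the second fails at level $k<n$. Since $k\le nk/(k+1)$ and $k\ge8$, we have $n(1-\frac1{2k})\ge k+\frac n{4k}$. So there are $k$ examples, and at least $n/(4k)$ others whose level-$k$ symbols all occur among those $k$. A union bound over the two index sets bounds this probability by $4^n\pi_k^{n/(4k)}\le8^{-n}$. Summing over $k$ proves the claim. ∎

**Lemma 8.** *Let $\hat\phi=\frac1n\sum_i\phi(z_i)$ and $q=1-\eta/4$. On $\mathcal E$ we have $w_2=\frac\eta4\hat\phi$, and for $3\le t\le T$,*
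$$w_t=(1-q^{t-1})\hat\phi-\eta\gamma_nq^{t-3}c_{A_*}+(-1)^t\frac{\eta L}2\,y_{A_*}+\frac{(t-3)\sqrt r}{16T}\,x_{A_*}.\tag{6}$$

*Proof.* These points have norm less than $\frac14$, so no projection occurs. Every training example hits $A_*$. Thus at these points the empirical average of $\nabla f_1$ acts only on the memory component $e$, sending it to $qe+\frac\eta4\hat\phi$. It remains to find $\nabla h(w_t,z_i)$.

For a level-$n$ piece $j$ and any piece $j'$, (4) gives
$$|\langle a_{j'},Ba_j\rangle|\le\gamma_n^2(n+1)+\pi_n\le\gamma_n\theta_n/4 .$$
By Lemma 6(ii), the gradient is $a_j$ whenever $\ell_j$ exceeds zero and all other pieces by at least $\gamma_n\theta_n/2$. We also use, for level-$k$ sets,
$$\langle c_A,\hat\phi\rangle=2^{-k}\big(\hat p(A)-1+\tfrac1{2k}\big).$$
On $\mathcal E$ this is nonpositive for every $A\ne A_*$ of level at most $n$.

*Step $t=1$.* All pieces are negative, so $w_2=\frac\eta4\hat\phi$.

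*Step $t=2$.* Here $\tau_{A_*}(w_2)=\gamma_n\theta_n$. The oscillating pieces, and the other triggers of level at most $n$, are negative. Triggers of level $k>n$ are at most $\gamma_k\sqrt{k+1}\le\gamma_n\theta_n/2$. So the gradient is that of $\tau_{A_*}$, which gives (6) for $t=3$.

*Steps $t\ge3$.* By (6), the piece $o^\pm_{A_*}$ with sign $(-1)^t$ has value at least
$$\eta L^2\big(\tfrac12-\tfrac1{16}-\tfrac1{16}\big)=\tfrac6{16}\eta L^2 .$$
The other oscillating pieces and the triggers below level $n$ are negative. By (4), all remaining triggers are at most $\frac14\eta L^2+\frac1{16}\eta L^2$. The margin is therefore at least $\eta L^2/16\ge\gamma_n\theta_n/2$. The step flips the $y_{A_*}$-coordinate and adds $\eta L/(4\sqrt T)=\sqrt r/(16T)$ to the $x_{A_*}$-coordinate. ∎

**Proof of Theorem 1.** On $\mathcal E$ the $x_{A_*}$-coordinate is nondecreasing in $t$. In every suffix average it is therefore at least
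$$\frac{(T-3)(T-2)}{2T^2}\cdot\frac{\sqrt r}{16}\ge\frac{\sqrt r}{80}.\tag{7}$$
With (5) and Lemma 7, this proves (i).

For (ii), every suffix average of $q^{t-1}$ is at most $4/(\eta T)$. So (4) and (6) give, on $\mathcal E$,
$$\|w_{T,m}-w_*\|\le\|\hat\phi-\bar\phi\|+\frac4{\eta T}+C\sqrt r .$$
Also $\mathbb E\|\hat\phi-\bar\phi\|^2\le1/n$, and the excess risk is at most $2$ off $\mathcal E$. Now apply (5). ∎

## 5 Consistency of GD: Proof of Theorem 2

**Regularity at the minimizer.** We first give a quantitative form of Šmulian's argument. Put
$$\rho_z(r)=\sup\{f(w_*+v,z)-f(w_*,z)-\langle g_z,v\rangle:\ v\perp V_z,\ \|v\|\le r\}.$$

**Lemma 9.** *For $\beta>0$, $\ \sigma_z(\beta)^2\le\beta\rho_z(2/\beta)$. Under the hypothesis of Theorem 2, $\sigma(\beta)\to0$ as $\beta\to\infty$.*

*Proof.* Let $g\in\partial f(w,z)$ and $\Delta=\langle g-g_z,w-w_*\rangle\ge0$. The subgradient inequalities at $w$ and at $w_*$ give
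$$f(w_*+v,z)\ge f(w_*,z)+\langle g,v\rangle-\Delta .$$
Maximizing over $v\perp V_z$ with $\|v\|\le r$ yields $\|(I-P_z)(g-g_z)\|\le(\rho_z(r)+\Delta)/r$. This norm is also at most $2$, so its square is at most $2(\rho_z(r)+\Delta)/r$. Take $r=2/\beta$.

Under the hypothesis, the derivative of the restriction equals its subgradient $(I-P_z)g_z$. Thus $\rho_z(r)=o(r)$, and dominated convergence applies. ∎

**Algorithm's dynamics.** Let $\tilde w_1=0$ and $\tilde w_{t+1}=w_t-\eta g_t$ be the points before projection. Put $\nu_t=(\tilde w_t-w_t)/\eta$. Then $\nu_t=\mu_tw_t$ with $\mu_t\in[0,1]$, and $\mu_t>0$ only if $\|w_t\|=1$. So $\nu_t$ is a subgradient of $\operatorname{dist}(\cdot,W)$ at $w_t$, and
$$\tilde w_{t+1}=\tilde w_t-\eta(g_t+\nu_t).$$

Expanding $\|\tilde w_t-w_*\|^2$ and $\|\tilde w_{t+1}-w_*\|^2$ around $w_t$ and telescoping gives the regret bound, valid for both algorithms:
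$$\frac1T\sum_{t=1}^T\langle g_t+\nu_t,w_t-w_*\rangle\le\frac1{2\eta T}+\frac\eta2.\tag{8}$$

Let $\hat g=\frac1n\sum_ig_{z_i}$. For GD, both
$$\Delta_t=\langle g_t-\hat g,w_t-w_*\rangle\qquad\text{and}\qquad N_t=\langle\nu_t,w_t-w_*\rangle$$
are nonnegative. By (1),
$$\mathbb E\max_{w\in W}\langle\hat g,w_*-w\rangle\le2\,\mathbb E\|\hat g-\bar g\|\le2/\sqrt n.\tag{9}$$
Combining (8), (9) and convexity,
$$\frac1T\sum_t\mathbb E[\Delta_t+N_t]\le\varepsilon,\qquad\mathbb E\widehat F(\bar w)\le F(w_*)+\varepsilon.\tag{10}$$

For the rest of this section we use the standard tuning, so $\varepsilon=3/\sqrt n$. For a fixed finite-dimensional subspace $V$, let $P$ and $P^\perp$ be the projections onto $V$ and $V^\perp$. Define
$$\Gamma(V)^2=\frac1n\sum_{t=1}^n\mathbb E\big[\|P^\perp g_t\|^2+\|P^\perp\nu_t\|^2\big].$$
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma=\mathbb EP_z$, padded with zeros if necessary. Their sum is $d_*$.

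**Lemma 10.** *If $V$ is spanned by $w_*$ and the top $K-1$ eigenvectors of $\Sigma$, then for all $\beta\ge0$,*
$$\Gamma(V)^2\le C\Big(\lambda_K+\sigma(\beta)^2+\frac{1+\beta+\sqrt{d_*}}{\sqrt n}\Big).$$

*Proof.* Put $d_i=g(w_t,z_i)-g_{z_i}$, so that $\|d_i\|\le2$ and
$$g_t=\hat g+\frac1n\sum_iP_{z_i}d_i+\frac1n\sum_i(I-P_{z_i})d_i .$$
We bound the three terms in turn. Since $\bar g\in V$, we have $\mathbb E\|P^\perp\hat g\|^2\le1/n$.

Let $\widehat\Sigma=\frac1n\sum_iP_{z_i}$. For a unit vector $v\perp V$, Cauchy–Schwarz gives
$$\Big\langle v,\frac1n\sum_iP_{z_i}d_i\Big\rangle^2\le4\langle v,\widehat\Sigma v\rangle\le4\lambda_K+4\|\widehat\Sigma-\Sigma\|_{\rm HS}.$$
Here $\mathbb E\|\widehat\Sigma-\Sigma\|_{\rm HS}^2\le\mathbb E\|P_z\|_{\rm HS}^2/n=d_*/n$.

The squared norm of the third term is at most $\frac1n\sum_i\sigma_{z_i}(\beta)^2+\beta\Delta_t$, by Jensen's inequality and the definition of $\sigma_z$.

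Finally, if $\mu_t>0$ then $\|w_t\|=1$, so $\|w_t-w_*\|^2\le2\langle w_t,w_t-w_*\rangle$. As $w_*\in V$, it follows that $\|P^\perp\nu_t\|^2\le2N_t$. Average over $t$ and apply (10). ∎

The next lemma is the main step. It needs no differentiability.

**Lemma 11.** *For every fixed $V$ of dimension at most $K$, with $K\ge1$, and every $R\in[2,n]$,*
$$\mathbb E\big[F(\bar w)-\widehat F(\bar w)\big]\le C\Big(\sqrt R\,\Gamma(V)+\Big(\frac{K\log R}R\Big)^{1/4}\Big).$$

*Proof.* Subtracting $f(0,z)$, assume $|f|\le1$ on $W$. Put $\kappa=K\log R/R$. We may assume $\kappa\le1/16$, since otherwise the bound is trivial. Let $b=\lceil n\sqrt\kappa\rceil$. As $n\sqrt\kappa\ge1$, we have $b\le2n\sqrt\kappa\le n/2$.

Independently of $S$ and of each other, draw a uniform $b$-element set $J\subseteq[n]$ and Bernoulli variables $\xi_1,\dots,\xi_n$ of mean $1/R$.

*Step 1: a shadow trajectory.* The function
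$$G(w)=\frac1{n-b}\sum_{i\notin J}f(w,z_i)+\operatorname{dist}(w,W)$$
is convex and $2$-Lipschitz. At $w_t$ it has the subgradient $q_t=\frac1{n-b}\sum_{i\notin J}g(w_t,z_i)+\nu_t$. Write
$$x_t=P^\perp w_t,\quad v_t=P^\perp\nu_t,\quad p_t=P^\perp(g_t+\nu_t),\quad a_t=P^\perp q_t,\quad\zeta_t=a_t-p_t .$$
The trajectory does not depend on $J$. The variance formula for sampling without replacement therefore gives
$$\mathbb E\|\zeta_t\|^2\le\frac b{(n-b)(n-1)}\le\frac{4b}{n^2}.\tag{11}$$

Fix a maximal $(\eta/R)$-separated set $\Lambda\subseteq V$, and let $y_t\in\Lambda$ be within $\eta/R$ of $Pw_t$. Starting at $x'_1=0$, define
$$u_t=\arg\min_{x\in V^\perp}\Big\{G(y_t+x)+\frac{\|x-x'_t\|^2}{2R\eta}\Big\},\qquad
x'_{t+1}=\begin{cases}u_t&\text{if }\xi_t=1,\\x'_t&\text{if }\xi_t=0.\end{cases}$$
Then $p'_t=(x'_t-u_t)/(R\eta)$ is a subgradient of $x\mapsto G(y_t+x)$ on $V^\perp$ at $u_t$.

*Step 2: the shadow stays close.* By the two subgradient inequalities and the Lipschitz bound,
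$$\begin{aligned}
\langle p'_t,u_t-x_t\rangle&\ge G(y_t+u_t)-G(y_t+x_t)\\
&\ge G(Pw_t+u_t)-G(w_t)-4\eta/R\\
&\ge\langle a_t,u_t-x_t\rangle-4\eta/R.
\end{aligned}$$
Let $D_t=x'_t-P^\perp\tilde w_t$. Since $u_t-x_t=D_t-R\eta p'_t+\eta v_t$, this becomes
$$\langle p'_t-p_t,D_t\rangle\ge\langle\zeta_t,D_t\rangle+\eta\langle p'_t-a_t,Rp'_t-v_t\rangle-4\eta/R.\tag{12}$$

We have $D_{t+1}=D_t-\eta(R\xi_tp'_t-p_t)$, and $\xi_t$ is independent of the other quantities here. Expanding the square and using (12),
$$\mathbb E_{\xi_t}\|D_{t+1}\|^2\le\|D_t\|^2+2\eta\|\zeta_t\|\|D_t\|+\frac{8\eta^2}R+\eta^2E_t,$$
where
$$E_t=-R\|p'_t\|^2+2\langle p'_t,Ra_t+v_t-p_t\rangle-2\langle a_t,v_t\rangle+\|p_t\|^2 .$$
The first two terms of $E_t$ total at most $\|Ra_t+v_t-p_t\|^2/R$. This eliminates the shadow's own gradient, which is the reason for using a proximal step. Hence
$$E_t\le CR\big(\|P^\perp g_t\|^2+\|P^\perp\nu_t\|^2+\|\zeta_t\|^2\big).$$

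Since $\eta^2=1/n$, we also have $2\eta\|\zeta_t\|\|D_t\|\le\|D_t\|^2/n+\|\zeta_t\|^2$. Iterating from $D_1=0$, and using (11), $R\le n$ and $(1+1/n)^n\le e$, we obtain
$$\max_{t\le n}\mathbb E\|D_t\|^2\le C\big(R\,\Gamma(V)^2+1/R+b/n\big).$$

Fix a $(1/R)$-net of the unit ball of $V$ with at most $(3R)^K$ points. Let $\bar y$ be its closest point to $P\bar w$, and put
$$w'=\Pi_W\Big[\bar y+\frac1n\sum_{t=1}^nx'_t\Big].$$
Since $x'_t-x_t=D_t+\eta v_t$ and $\eta\le R^{-1/2}\le C\kappa^{1/4}$,
$$\mathbb E\|w'-\bar w\|\le C\big(\sqrt R\,\Gamma(V)+\kappa^{1/4}\big).\tag{13}$$

*Step 3: the shadow has few possible outputs.* Condition on $J$, $\xi$ and $(z_i)_{i\notin J}$. Let $t_1<\dots<t_N$ be the times with $\xi_t=1$. Then $w'$ is determined by $\bar y$ and $y_{t_1},\dots,y_{t_N}$.

Put $t_0=0$, $y_0=0$ and $l_j=t_j-t_{j-1}$. GD moves at most $\eta$ per step, so $\|y_{t_j}-y_{t_{j-1}}\|\le\eta l_j+2\eta/R$. By a volume bound, each $y_{t_j}$ has at most $(7Rl_j)^K$ possible values given its predecessor. Using $\log l_j\le\log R+l_j/R$, we find that $w'$ lies in a set $\mathcal C\subseteq W$ determined by the conditioning, with
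$$\log|\mathcal C|\le K\big(N\log(7R^2)+n/R+\log(3R)\big).$$
As $\mathbb EN=n/R$, this gives $\mathbb E\log|\mathcal C|\le C\kappa n$.

Let $\widehat F_J$ be the average loss on the examples in $J$. These remain i.i.d. under the conditioning, so Hoeffding's maximal inequality gives
$$\mathbb E\big[F(w')-\widehat F_J(w')\big]\le\mathbb E\sqrt{2\log|\mathcal C|/b}\le C\kappa^{1/4}.$$
Finally, $\mathbb E\widehat F_J(\bar w)=\mathbb E\widehat F(\bar w)$ because $J$ is independent of $S$. Since $F-\widehat F_J$ is $2$-Lipschitz, (13) completes the proof. ∎

**Proof of Theorem 2.** Fix $\alpha\in(0,\frac13)$. We have $\sum_K\lambda_K=d_*$, whereas $\sum_{K\ge2}1/(K\log K)$ diverges. So some $K\ge1/\alpha$, bounded in terms of $\alpha$ and $d_*$ alone, satisfies $\lambda_KK\log K\le\alpha^2$.

Set $R=K\log K/\alpha\le K^3$. Then $R\lambda_K\le\alpha$ and $K\log R/R\le3\alpha$. For $n\ge R$, combine (10), Lemma 11, and Lemma 10 with $\beta=n^{1/4}$:
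$$\mathbb EF(\bar w)-F(w_*)\le C\alpha^{1/4}+C\sqrt{R\Big(\sigma(n^{1/4})^2+n^{-1/4}+\sqrt{d_*/n}\Big)}.$$
The second term tends to zero by Lemma 9, and $\alpha$ was arbitrary. ∎

## 6 Rates from regularity at one point: Proof of Theorem 3

**Upper bound.** Let primes denote the run in which $z_i$ is replaced by an independent copy. Put $\delta_t=w_t-w'_t$ and $M=\max_{t\le T}\|\delta_t\|$. Exchanging $z_i$ with its copy (Bousquet and Elisseeff, 2002) shows that $|\mathbb E[F(\bar w)-\widehat F(\bar w)]|$ is at most the average over $i$ of $\mathbb EM$.

Projections are nonexpansive, and the subdifferentials of the shared losses are monotone. Hence
$$\|\delta_{t+1}\|^2\le\|\delta_t\|^2+\frac{4\eta}n\|\delta_t\|+\eta^2\|g_t-g'_t\|^2 .$$
Summing and solving for $M$ gives $M\le4\eta T/n+\eta(\sum_t\|g_t-g'_t\|^2)^{1/2}$. Next,
$$\|g_t-g'_t\|\le\|g_t-\hat g\|+\|g'_t-\hat g'\|+\frac2n,\qquad\|g_t-\hat g\|^2\le\frac1n\sum_j\sigma_{z_j}(\beta)^2+\beta\Delta_t .$$
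Thus (10) gives $\mathbb EM\le6\eta T/n+2\eta\sqrt{T(\sigma(\beta)^2+\beta\varepsilon)}$, and then (2).

In the stated range, $\varepsilon\le3/(\eta T)$ and $\eta T/n\le1/(\eta T)$. Applying (2) at $\beta$ and at $0$ gives the two terms of the minimum.

**Lower bound.** Put
$$\lambda=\frac1{8\eta T}\le\frac18,\qquad L^2=\min\Big\{\frac1{16},\ \frac{s^2+\beta\lambda/8}{12}\Big\},\qquad r=16L^2\eta^2T .$$
Take the construction of Section 4 with $(\eta_k,T_k,r_k)=(\eta,T,r)$ at every level. Add two orthonormal vectors $u,v$, which $f_1$ and $h$ ignore. Use the $1$-Lipschitz loss $f_1+f_2+f_3$, where
$$f_2=\Big[h(w,z)+\lambda\big(\tfrac14-\langle u,w\rangle\big)\Big]_+,\qquad
f_3=\frac18\Big[\sup_{A\text{ not hit by }z}\langle x_A,w\rangle-\langle v,w\rangle-\frac{\sqrt r}{160}\Big]_+ .$$
The point $w_*=\bar\phi+(u+v)/2$ minimizes the expectation of each term. Both $f_2$ and $f_3$ vanish near it.

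We check that $\sigma(\beta)\le s$. Split $g-g_z=d_1+d_2+d_3$ according to the three terms, and let $\Delta^{(j)}=\langle d_j,w-w_*\rangle$. It suffices to bound $\sum_j(3\|d_j\|^2-\beta\Delta^{(j)})$ by $s^2$.

Smoothness of $f_1$ gives $\|d_1\|^2\le\Delta^{(1)}/4$. For convex $\varphi$, a subgradient of $[\varphi]_+$ at $w$ has the form $\alpha a$, with $a\in\partial\varphi(w)$ and $\alpha\in[0,1]$. If $\alpha>0$ then $\varphi(w)\ge0$, so $\langle a,w-w_*\rangle\ge-\varphi(w_*)$. Hence, for some $\alpha_2,\alpha_3\in[0,1]$,
$$\|d_2\|^2\le\alpha_2(4L^2+\lambda^2),\quad\Delta^{(2)}\ge\frac{\alpha_2\lambda}4,\qquad\|d_3\|^2\le\frac{\alpha_3}{32},\quad\Delta^{(3)}\ge\frac{\alpha_3}{16}.$$
Since $\beta\ge3$, the first and third summands are nonpositive and $3\lambda^2\le\beta\lambda/8$. By the choice of $L$, the second summand is at most $s^2$.

On $\mathcal E$, GD follows the trajectory of Lemma 8 with $(t-1)\eta\lambda u$ added. Indeed, at these points and for every training example, the bracket in $f_2$ is at least $\lambda/8$ and the bracket in $f_3$ is negative.

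At $\bar w$ we have $f_2\ge\lambda/8$ for every $z$. By (7), also $f_3\ge\sqrt r/1280$ whenever $z$ misses $A_*$, which has probability at least $\frac12$. The expected excess risk is therefore $\Omega(\lambda+L\eta\sqrt T)$, as claimed. ∎

## 7 Underfitting of SGD: Proof of Theorem 4

**Upper bound.** Since $w_t$ is independent of $z_t$, (1) and (8) give
$$\mathbb EF(\bar w)-F(w_*)\le\frac1{2\eta n}+\frac\eta2,\qquad\sum_t\mathbb E\|g_t-g_{z_t}\|^2\le n\big(\sigma(\beta)^2+\beta\varepsilon\big).$$
Replace $z_i$ as in Section 6. The two runs agree before step $i$ and use the same losses afterwards, so $M^2\le4\eta^2+\eta^2\sum_{t>i}\|g_t-g'_t\|^2$. Thus
$$\mathbb EM\le2\eta+2\eta\sqrt{n(\sigma(\beta)^2+\beta\varepsilon)}.$$
By (9), $F(w_*)-\mathbb E\min_W\widehat F\le2/\sqrt n$. Adding these estimates gives the bound. For Fréchet problems, take $\beta=n^{1/4}$ and use Lemma 9.

**Full construction.** An example consists of a uniform sign $\chi$ and symbols $z^k$ uniform on $[k^4]$, for $k\ge8$, all independent. The basis consists of a vector $e$ and, at each level $k$, a vector $y_{k,u}$ for every word $u$ over $[k^4]$ of length at most $k$. With $\eta_k=k^{-1/2}$, the level-$k$ pieces are two triggers and a family of *chain pieces*:
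$$\gamma_k\Big(\pm\langle e,w\rangle-\frac{\eta_{k+1}}4\Big)-\frac14\langle y_{k,\emptyset},w\rangle,\qquad
\Big\langle\frac3{16}y_{k,u}-\frac14y_{k,uz^k},w\Big\rangle-\frac{\eta_k}{64}\quad(|u|<k).$$
Put $\mu_k=\gamma_k(\eta_k-\eta_{k+1})/4$. Choose positive $\gamma_k,\delta_k$ inductively so that
$$\gamma_k\le\min\{2^{-k},\ \min_{j<k}\mu_j/2\},\qquad\gamma_k^2+\delta_k\le\mu_k/2 .$$
In particular, $\delta_k\le\eta_k/64$.

Define $h$ by (3), with $B$ equal to $1$ on $e$ and to $\delta_k$ on level $k$. Let $Q_z$ project onto $e$ and those $y_{k,u}$ for which $z^k$ occurs in $u$. The loss
$$f(w,z)=\tfrac14\psi(Q_zw)-\tfrac14\chi\langle e,w\rangle+h(w,z)$$
is convex, $1$-Lipschitz and Gâteaux differentiable.

**Algorithm's dynamics.** Define $s_1=0$ and $s_{t+1}=(1-\frac\eta4)s_t+\frac\eta4\chi_t$. Each $s_t$ is a signed sum whose squared coefficients total at most $\eta/4$. By Hoeffding's inequality and a union bound, with probability $1-O(n^{-2})$ we have $|s_t|\le n^{-1/8}$ for all $t\le n$, and the symbols $z_i^n$ are distinct. Assume this event.

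For $t\ge3$, let $u_t=(z_3^n,\dots,z_{t-1}^n)$. We claim that $w_t$ has weight $\eta/4$ on $y_{n,u_t}$, weight $\eta/16$ on each proper prefix of $u_t$, and no other $y$-coordinates. We also claim that its $e$-coordinate is within $\eta\gamma_n$ of $s_t$. For large $n$ these points lie inside $W$.

The first step gives $w_2=\frac\eta4\chi_1e$. Let $a$ be the gradient of the level-$n$ trigger with sign $\chi_1$. At $w_2-Ba$, this trigger is at least $\mu_n/2$, higher-level triggers are at most $\mu_n/2$, and all other pieces are nonpositive. Lemma 6(ii) gives the claim for $t=3$.

At a later step, the level-$n$ chain piece of $u_t$ has value $\eta/32$, and all other chain pieces are negative. A level-$k$ trigger is positive only if $\eta_{k+1}/4<2n^{-1/8}$, that is, $k+1>n^{1/4}/64$. It is then at most $2^{-k}\le\eta/64$ for large $n$. The margin is at least $\eta/64\ge\delta_n$, so Lemma 6(ii) selects the chain piece. Since $z_t^n$ does not occur in $u_t$, the rest of the loss acts only on $e$. This proves the claim.

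**Proof of lower bound.** Every suffix average has weight at least $\eta/32$ on $y_{n,u_t}$ for $n/4<t\le n/2$. Each of these words contains $z_i^n$ for all $3\le i\le n/4$. For such $i$ and large $n$,
$$\|Q_{z_i}w_{T,m}\|^2\ge\frac n5\cdot\frac{\eta^2}{1024}=\frac1{5120}.$$
The linear term of the loss is $O(n^{-1/8})$, and $h\ge0$. Hence $\widehat F(w_{T,m})\ge c$, whereas $\widehat F(0)=0$. ∎

## References

- I. Amir, T. Koren, R. Livni (2021). SGD generalizes better than GD (and regularization doesn't help). *COLT*.
- I. Amir, R. Livni, N. Srebro (2022). Thinking outside the ball: optimal learning with gradient descent for generalized linear stochastic convex optimization. *NeurIPS*.
- R. Bassily, V. Feldman, C. Guzmán, K. Talwar (2020). Stability of stochastic gradient descent on nonsmooth convex losses. *NeurIPS*.
- J. Borwein, J. Vanderwerff (2010). *Convex Functions: Constructions, Characterizations and Counterexamples*. Cambridge University Press.
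- O. Bousquet, A. Elisseeff (2002). Stability and generalization. *JMLR*.
- O. Bousquet, S. Hanneke, S. Moran, R. van Handel, A. Yehudayoff (2021). A theory of universal learning. *STOC*.
- T. Burla, R. Livni (2026). All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. arXiv:2602.08350.
- D. Carmon, R. Livni, A. Yehudayoff (2023). The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398.
- F. Clarke (1983). *Optimization and Nonsmooth Analysis*. Wiley.
- L. Devroye (1982). Any discrimination rule can have an arbitrarily bad probability of error for finite sample size. *IEEE TPAMI*.
- V. Feldman (2016). Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*.
- M. Hardt, B. Recht, Y. Singer (2016). Train faster, generalize better: stability of stochastic gradient descent. *ICML*.
- T. Koren, R. Livni, Y. Mansour, U. Sherman (2022). Benign underfitting of stochastic gradient descent. *NeurIPS*.
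- Y. Lei, Y. Ying (2020). Fine-grained analysis of stability and generalization for stochastic gradient descent. *ICML*.
- C. Lemaréchal, F. Oustry, C. Sagastizábal (2000). The U-Lagrangian of a convex function. *Transactions of the AMS*.
- R. Livni (2024). The sample complexity of gradient descent in stochastic convex optimization. arXiv:2404.04931.
- Y. Nesterov (2005). Smooth minimization of non-smooth functions. *Mathematical Programming*.
- G. Pisier (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.
- M. Schliserman, U. Sherman, T. Koren (2024). The dimension strikes back with gradients: generalization of gradient methods in stochastic convex optimization. arXiv:2401.12058.
- S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan (2010). Learnability, stability and uniform convergence. *JMLR*.
- S. Vansover-Hager, T. Koren, R. Livni (2025). Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. arXiv:2505.08306.

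## Appendix A. Differentiability: Proof of Lemma 6

Write $\Psi_w(p)$ for the objective in (3). Its feasible set is compact and metrizable under coordinatewise convergence. Since $\langle a_j,v\rangle\to0$ for each $v$, the map $p\mapsto a(p)$ is weakly continuous on this set. It is norm continuous if $\|a_j\|\to0$.

Both $\sum_jp_jb_j$ and $\langle a(p),Ba(p)\rangle$ are lower semicontinuous in $p$. So $\Psi_w$ is upper semicontinuous and attains its maximum. Taking $p=0$ shows $h\ge0$. Convexity and the Lipschitz bound hold because $h$ is a supremum of affine functions with gradients $a(p)$.

Let $p^*$ be feasible, and put $a^*=a(p^*)$ and $d=a(p)-a^*$. Then
$$\Psi_w(p)=\Psi_w(p^*)+\sum_j(p_j-p_j^*)\,\ell_j(w-Ba^*)-\tfrac12\langle d,Bd\rangle.\tag{14}$$
By convexity of the feasible set, $p^*$ is a maximizer exactly when the sum in (14) is nonpositive for all feasible $p$. As $B$ has positive entries, all maximizers share the same $a^*$. Denote it by $a^*(w)$. It is a subgradient of $h$ at $w$.

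(i) If $w^{(l)}\to w$, then $\Psi_{w^{(l)}}\to\Psi_w$ uniformly. Every limit point of maximizers is therefore a maximizer, and $a^*(w^{(l)})\to a^*(w)$ weakly. For $t>0$,
$$\langle a^*(w),v\rangle\le\frac{h(w+tv)-h(w)}t\le\langle a^*(w+tv),v\rangle .$$
Hence $h$ is Gâteaux differentiable with gradient $a^*(w)$. If $\|a_j\|\to0$, then $a^*$ is norm continuous, and the same inequalities give Fréchet differentiability.

(ii) Apply the optimality criterion to $p^*=0$ and to the $j$-th unit vector, respectively.

(iii) Let $p^*$ be a maximizer at $w$. By (14),
$$\Psi_{w+v}(p)\le h(w)+\langle a^*,v\rangle+\langle d,v\rangle-\tfrac12\langle d,Bd\rangle .$$
The vector $d$ is supported on $\mathcal I$, and $d_iv_i-\frac12B_{ii}d_i^2\le v_i^2/(2B_{ii})$. Summing over $i\in\mathcal I$ and maximizing over $p$ proves the claim. ∎
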